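# Lack of Training Domains Is a Computational Barrier: A Logarithmic Threshold for Halfspaces under Cryptographic Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a computational lower bound on the number of training domains needed for domain generalization. Consider i.i.d. domains on $\{0,1\}^d$ that share an input distribution and whose labels, averaged over domains, follow a halfspace with a constant rate of uniform label noise. A number of domains independent of $d$ is then statistically sufficient. We show that, in the worst case, a polynomial-time learner needs $\Omega(\log d)$ domains merely to beat a random guess by a constant, however many examples each domain provides. This holds even when one domain would suffice for exact empirical risk minimization. The bound assumes exponential security of the mod-2/mod-3 weak pseudorandom function; exponential hardness of learning with errors gives $(\log d)^{1-o(1)}$. Unconditionally, $O(\log d)$ domains suffice in polynomial time for any fixed excess error, using pooled data alone. If domains may also reweight inputs by a factor of at most $\kappa\le\sqrt d$, all these domain counts are multiplied by $\kappa$.

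## 1 Introduction

In domain generalization, a learner receives data from $E$ domains drawn from an unknown domain distribution and is tested on a fresh domain (Blanchard et al., 2011). Gulrajani & Lopez-Paz (2021) found that specialized algorithms perform about as well as pooled empirical risk minimization (ERM), and sometimes no better than chance. Wang et al. (2024) attribute this to a shortage of training domains. They state a minimax lower bound under which the required number of domains grows with the VC dimension, even with unlimited data in each domain.

Such a statistical explanation needs domains that barely overlap. When domains share an input distribution, the average of $E$ of them is within $1/\sqrt E$ of the test distribution in expected total variation. Exact ERM then needs a number of domains that does not depend on the model class. But exact ERM is intractable even for linear classifiers. Can a shortage of domains defeat every *efficient* algorithm when the data already determine a good classifier?

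Under cryptographic assumptions, we show that it can, already for halfspaces. In our hard instance, all domains have the same input distribution and almost the same labels. Their mixture is a halfspace with uniform label noise, which is learnable in polynomial time (Blum et al., 1998). Nevertheless, every efficient learner stays at chance level until it has seen about $\log d$ domains. With a sufficiently large multiple of $\log d$ domains, a known algorithm run on the pooled data is nearly optimal. Thus additional domains supply something that additional examples cannot.

**Table 1:** Number of domains for a fixed small excess error and a fixed noise rate. Here $\kappa\le\sqrt d$ bounds the covariate shift, and $\kappa=1$ means a shared input distribution.

| Learner | Number of domains | Assumption |
|---|---|---|
| Exact pooled ERM | $O(\kappa)$ suffice | none |
| Polynomial time, pooled data | $O(\kappa\log d)$ suffice | none |
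| Any polynomial-time learner | $\kappa(\log d)^{1-o(1)}$ needed | exponential hardness of LWE |
| Any polynomial-time learner | $\Omega(\kappa\log d)$ needed | exponential mod-2/mod-3 security |

## 2 Related Work

Most work on the number of domains is statistical. Besides Wang et al. (2024), Dwork et al. (2025) bound it through a domain shattering dimension. On the computational side, Garg et al. (2021) give efficient algorithms that exploit the grouping of examples into domains. Gu et al. (2025) prove that testing for an invariant predictor is NP-hard. Zhou et al. (2026) give a conditional computational–statistical separation for recovering an invariant subspace. We instead study a prediction problem that becomes tractable with enough domains, and we ask how many are needed.

Trade-offs between running time and the number of *examples* go back to Decatur et al. (1999), and Daniely et al. (2013) establish one for halfspaces. In our lower bound, examples are limited only by running time.

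The closest results concern a single distribution. Learning halfspaces is conditionally hard with a vanishing fraction of adversarial labels (Daniely, 2016; Tiegel, 2023). Under Massart noise, where each input is mislabeled with probability at most $\eta<1/2$, error $\eta+\epsilon$ is efficiently achievable (Diakonikolas et al., 2019), while near-optimal error is conditionally hard (Diakonikolas et al., 2022). Our efficient upper bound is a short reduction to the 2019 algorithm. Our main contribution is the lower bound.

The lower bound borrows three ideas. Using decryption as a hard concept is due to Kearns & Valiant (1994); see also Klivans & Sherstov (2009). Interpolating a function of a concentrated sum by a low-degree polynomial appears in Daniely (2016) and Alman & Williams (2017). The alternating weights in our label rule are those of Good & Toulmin (1956).

## 3 Computational Lower Bound for Domain Generalization

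**Notation.** Inputs lie in $\{0,1\}^d$ with $d\ge2$, and labels lie in $\{\pm1\}$. A halfspace is a function $\operatorname{sign}(\langle w,x\rangle+w_0)$. Logarithms are in base 2, and $\mathrm{TV}$ is total variation distance.

**Problem setups.** Training domains $P_1,\dots,P_E$ are drawn independently from a domain distribution $\mathcal P$, and the learner receives $n$ examples from each. Let $P=\mathbf E P_e$ be the mixture of all domains. The test error of $f$ is $L(f)=P(f(X)\ne Y)$.

For $h\in(0,1)$ and an integer $\kappa\ge1$, let $\mathfrak P(d,h,\kappa)$ be the set of domain distributions with two properties:

1. For some halfspace $f^*$, we have $\mathbf E_P[Y\mid X=x]=hf^*(x)$ on the support of $P$.
2. Every domain satisfies $P_e(X=x)\le\kappa P(X=x)$ for all $x$.

Individual domains may label inputs arbitrarily, subject to the first condition on their average. The Bayes error is $L(f^*)=(1-h)/2$, and

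$$L(f)=\frac12-\frac h2\,\mathbf E_P[f(X)f^*(X)].\tag{1}$$

A *learner of size $S$* is a randomized Boolean circuit that takes the examples, grouped by domain, and a test input $x$, and outputs a prediction $\hat f(x)$. Size counts gates and input bits read. For polynomial $S$ and $E$, this covers every polynomial-time algorithm whose output can be evaluated in polynomial time. The output need not be a halfspace.

Some hardness assumption is unavoidable, because ERM can be computed with an NP oracle. We use either of the following, each for all sufficiently large $\lambda$. A distinguisher may read as many samples as its size permits.

**Assumption 1** (Learning with errors, LWE; Regev, 2009). There are $\beta\in(1/2,1]$, $c_0>0$, moduli $q=\lambda^{O(1)}$, and distributions $\chi$ on the integers in $[-q/8,q/8]$ with the following property. For a uniform key $k\in\mathbb Z_q^\lambda$, no circuit of size $2^{c_0\lambda^\beta}$ distinguishes samples $(a,\langle a,k\rangle+\xi \bmod q)$ from uniform samples with advantage above $\lambda^{-2}$. Each sample has a fresh uniform $a\in\mathbb Z_q^\lambda$ and a fresh $\xi\sim\chi$.

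The usual choice of $\chi$ is a discrete Gaussian with its negligible tail removed. Exponential hardness is the case $\beta=1$.

**Assumption 2** (Mod-2/mod-3 function; conjectured by Boneh et al., 2018). For $K\in\{0,1\}^{m\times\lambda}$ and $a\in\{0,1\}^\lambda$, let $t_K(a)$ be the Hamming weight of $Ka\bmod2$. There are $c_0>0$ and $m=\Theta(\lambda)$ such that, for uniform $K$, no circuit of size $2^{c_0\lambda}$ distinguishes samples $(a,t_K(a)\bmod3)$, with fresh uniform $a$, from uniform samples with advantage above $\lambda^{-2}$.

Set

$$\Lambda(d)=\begin{cases}(\log d)^{2-1/\beta}/(\log\log d)^8&\text{under Assumption 1},\\ \log d&\text{under Assumption 2}.\end{cases}$$

**Theorem 1.** *Suppose Assumption 1 or 2 holds, and fix $h\in(0,1)$ and $C\ge1$. There is $c>0$ with the following property. For every $\kappa\le\sqrt d$, every $E\le c\kappa\Lambda(d)$, every $n$, and every learner of size at most $d^C$, some $\mathcal P\in\mathfrak P(d,h,\kappa)$ satisfies*

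$$\mathbf E L(\hat f)\ge\frac12-o(1).$$

*When $\kappa=1$, one can also require $\mathrm{TV}(P_e,P)=o(1)$ for every domain. The $o(1)$ terms vanish as $d\to\infty$, uniformly in $\kappa$, $E$, $n$ and the learner.*

**Theorem 2.** *There is an absolute constant $C_1$ such that the following hold for every $\mathcal P\in\mathfrak P(d,h,\kappa)$. Let $\bar P=E^{-1}\sum_eP_e$.*

*(a) ERM over halfspaces on $n$ examples from $\bar P$ has expected excess error at most $2\sqrt{\kappa/E}+C_1\sqrt{d/n}$.*

*(b) Let $\epsilon\in(0,1)$ and $E\ge C_1\kappa\epsilon^{-2}\log(d/\epsilon)$. Given $h$, $\epsilon$ and sample access to $\bar P$, an algorithm running in time $\mathrm{poly}(d,1/\epsilon)$ has expected excess error at most $\epsilon$.*

Appendix A proves Theorem 1, and Appendix B.3 proves Theorem 2. Fix $h$ and $0<\epsilon<h/2$, and let $\kappa\le\sqrt d$. Under Assumption 2, order $\kappa\log d$ domains are then necessary and sufficient for polynomial-time learning, while $O(\kappa)$ suffice statistically. The lower bound allows the use of domain labels, and the upper bound ignores them. So in this model, domain labels cannot improve the worst-case order of the number of domains.

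The total variation bound behind Theorem 2(a) holds for every model class. It also applies to the instance in the appendix of Wang et al. (2024), which has a shared input distribution. That instance therefore cannot give a bound growing with the VC dimension at $n=\infty$; the Hellinger calculation there accounts for only one input per domain. Dependence on the VC dimension does arise when each domain is a single labeled point, by the bounds of Massart & Nédélec (2006).

**Differences from single-domain hardness.** One could mix a known hard distribution with a second domain that repairs its labels. With a shared input distribution and fixed $h$, the repairing domain must have constant probability, so the learner soon sees it. Using many independent hard instances does not help, since only a fraction $2^{-\Omega(E)}$ of them remain unrepaired.

We make one unrepaired instance protect the whole problem. The label is split into two encrypted shares. A low-degree polynomial decrypts each share except on a rare set. Each such failure is overridden by a further message, which is again split and encrypted. This produces a binary tree, and only failures at its leaves affect the labels. Each domain exposes a random subset of the leaves. If even one leaf is exposed by no training domain, secrecy propagates from that leaf to the root. Exposing all $2^\ell$ leaves takes $\Omega(\ell)$ domains.

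## 4 Conclusion

For halfspaces with bounded covariate shift and uniform noise in the mixture, efficient learning costs at most a factor of order $\log d$ over the statistical bound $O(\kappa)$. Under cryptographic assumptions, this factor is necessary or nearly so. The result is asymptotic and worst-case, and we do not claim that it accounts for any particular benchmark.

Three questions remain. We have not determined the optimal dependence on $h$ and $\epsilon$. Under exponential LWE, our bounds differ by a power of $\log\log d$. Finally, our halfspaces have very small geometric margin, and the optimal dependence on that margin is open.

## A Proof of Theorem 1

### A.1 Preparation

We need an encryption scheme that a low-degree polynomial usually decrypts exactly, with a second polynomial that detects the exceptions.

**Definition 3.** An *$(R,\delta,S,\alpha)$-cipher* consists of a distribution of keys $k$, randomized maps $\mathrm{Enc}_k:\{\pm1\}\to\{0,1\}^N$, and real polynomials $g_k,z_k$ on $\{0,1\}^N$. Their degrees are at most some $r\ge1$ for which there are at most $R$ multilinear monomials of degree at most $r$. We require the following.

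1. We have $z_k\ge0$. If $c$ is a possible output of $\mathrm{Enc}_k(s)$ and $z_k(c)=0$, then $g_k(c)=s$.
2. For a random key and an independent uniform sign $s$, $\Pr[z_k(\mathrm{Enc}_k(s))\ne0]\le\delta$.
3. For a random key and independent uniform signs $s_j,s_j'$, no circuit of size $S$ distinguishes $(s_j,\mathrm{Enc}_k(s_j))_{j\le S}$ from $(s_j,\mathrm{Enc}_k(s'_j))_{j\le S}$ with advantage above $\alpha$.

**Lemma 4.** *Suppose Assumption 1 or 2 holds. For every constant $C'$ there is $c'>0$ such that, for all large $d$, there are an integer $\ell\in[c'\Lambda(d),(\log d)/8]$ and a $(d^{1/8},4^{-\ell},d^{C'},2/\log^2d)$-cipher.*

The proof is in Appendix B. Fix such a cipher, with $C'$ sufficiently large in terms of $C$. Write $\delta=4^{-\ell}$ and $\alpha=2/\log^2 d$.

### A.2 Constructing the Hard Instance

We first treat $\kappa=1$. Index the vertices of a binary tree by strings of length at most $\ell$. The root is the empty string $\varnothing$, and the children of $v$ are $v0$ and $v1$. Give each non-root vertex $u$ an independent key $k_u$. The same keys are used for all domains and examples.

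**Sampling an input.** Draw a uniform sign $\sigma$ and set the root's message to $m_\varnothing=\sigma$. Process the internal vertices $v$ from the root downward:

1. Draw two shares $s_{v0},s_{v1}\in\{\pm1\}$ uniformly subject to $s_{v0}s_{v1}=m_v$.
2. For each child $u$, draw $c_u=\mathrm{Enc}_{k_u}(s_u)$. Call $u$ *flagged* if $z_{k_u}(c_u)\ne0$.
3. Set $m_u=-1$ if $u$ is flagged and $\sigma=-1$. Otherwise set $m_u=+1$.

The input $x$ lists, for every internal $v$, all products of a monomial of degree at most $r$ in $c_{v0}$ with one in $c_{v1}$. It has at most $2^\ell R^2\le d^{3/8}$ binary coordinates, including the constant 1.

Each individual share is uniform and independent of the keys. Hence, on average over the keys, each vertex is flagged with probability at most $\delta$.

**Lemma 5.** *For every choice of keys, there is a halfspace $f^*(x)=\operatorname{sign}\langle w,x\rangle$ such that, on every generated input, $f^*(x)=-1$ exactly when $\sigma=-1$ and no leaf is flagged.*

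*Proof.* Write $g_u=g_{k_u}(c_u)$ and $z_u=z_{k_u}(c_u)$. For internal $v$, define

$$p_v=g_{v0}g_{v1}-1+M(z_{v0}+z_{v1}).$$

This is a linear function of $x$. If neither child is flagged, then $p_v=m_v-1\in\{0,-2\}$. There are finitely many ciphertexts, so we can choose $M$ such that $p_v\ge2^{\ell+1}$ whenever a child is flagged. Define

$$T_j=\sum_{|v|=j}p_v,\qquad p=1+\sum_{j=0}^{\ell-1}W^jT_j.$$

By finiteness, we can choose $W$ so large that, whenever the last nonzero $T_j$ has $|T_j|\ge2$, it determines the sign of $p$.

If $\sigma=+1$, all messages are $+1$. Then every $p_v\ge0$, so $p>0$.

Suppose $\sigma=-1$. Let $j$ be the greatest depth of a flagged vertex, with $j=0$ if there is none. If $j=\ell$, then $T_{\ell-1}\ge2^{\ell+1}-2\cdot2^{\ell-1}\ge2$, so $p>0$.

If $j<\ell$, some vertex of depth $j$ has message $-1$. No deeper vertex is flagged, and all deeper messages are $+1$. Thus $T_j\le-2$ and $T_i=0$ for $i>j$, so $p<0$. Take $f^*=\operatorname{sign}p$. ∎

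**Sampling a domain and its labels.** A domain is indexed by a vector $b$ with one independent $\mathrm{Bernoulli}((1+h)/2)$ entry per leaf. For a given example, let $J_b$ count the flagged leaves $u$ with $b_u=1$. Put $\zeta=-(1-h)/(1+h)$. In domain $b$, the label $Y\in\{\pm1\}$ is drawn with mean

$$\begin{cases}h&\text{if }\sigma=+1,\\ h(1-2\zeta^{J_b})&\text{if }\sigma=-1.\end{cases}\tag{2}$$

**Lemma 6.** *Rule (2) is well defined, and the mixture satisfies $\mathbf E_P[Y\mid X=x]=hf^*(x)$. The total variation distance between any domain and the mixture is at most the probability that some leaf is flagged.*

*Proof.* Since $\zeta^{J_b}\in[\zeta,1]$, the mean in (2) lies between $-h$ and $h(3-h)/(1+h)$. The latter is at most 1 because $(1-h)^2\ge0$.

For each leaf,

$$\mathbf E\zeta^{b_u}=\frac{1-h}2+\frac{1+h}2\,\zeta=0.$$

By independence, $\mathbf E_b\zeta^{J_b}$ is 1 if no leaf is flagged and 0 otherwise. By Lemma 5, the average of (2) over $b$ is therefore $hf^*(x)$.

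Finally, when no leaf is flagged, (2) equals $h\sigma$ in every domain. ∎

### A.3 Reducing Prediction to Breaking the Cipher

**Lemma 7.** *Fix training domains $b^1,\dots,b^E$, and suppose some leaf $u^*$ has $b^e_{u^*}=0$ for all $e$. For every learner of size at most $d^C$,*

$$\mathbf E[\hat f(X)f^*(X)]\le6\cdot2^\ell\delta+2\ell\alpha.$$

*The expectation is over the keys, the training examples, the test input and the learner's coins.*

*Proof.* Let $u_j$ be the ancestor of $u^*$ at depth $j$, so $u_0=\varnothing$ and $u_\ell=u^*$. To *blank* an internal vertex means to give its children independent uniform shares, ignoring its message.

Let $H_j$ be the experiment in which $u_j,\dots,u_{\ell-1}$ are blanked in every training example and in the test example. All other rules, including (2), are unchanged. Thus $H_\ell$ is the real experiment. Let $A_j$ be the expectation of $\hat f(X)\sigma$ in $H_j$, where $\sigma$ belongs to the test example.

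*Step 1: $|A_j-A_{j-1}|\le2\alpha$ for $1\le j\le\ell$.* Experiment $H_j$ never uses the flag of $u_j$. For $j=\ell$, no training label depends on that flag, and the test example needs no label. For $j<\ell$, the flag affects only the message of $u_j$, which is blanked. The key $k_{u_j}$ is therefore used only to encrypt.

We build a distinguisher for this key. For each example, take one challenge pair $(s,c)$ from Definition 3. Set $c_{u_j}=c$, and give the sibling of $u_j$ the share $m_{u_{j-1}}s$. Generate everything else as in $H_j$, run the learner, and accept if $\hat f(X)=\sigma$.

If $c$ encrypts $s$, this is exactly $H_j$. If $c$ encrypts an independent sign, the two children of $u_{j-1}$ have independent uniform shares, so it is exactly $H_{j-1}$.

To bound the size, fix all other keys and all coins to values that preserve the advantage. For every example and every other vertex, hard-wire the encryptions of both signs and their flags. For every training example, hard-wire the label as a table indexed by $(\sigma,J_b)$. Each example can then be produced with $d^{O(1)}$ gates, and the learner reads at most $d^C$ examples. The total size is at most $d^{C'}$ for large $C'$. Hence the acceptance probabilities differ by at most $\alpha$, which proves the claim.

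*Step 2: $|A_0|\le4\cdot2^\ell\delta$.* In $H_0$ the root is blanked. Generate a second test input $X^\circ$ from the same keys and coins, with $\sigma$ replaced by $+1$. Then $\hat f(X^\circ)$ is independent of $\sigma$, so $\mathbf E[\hat f(X^\circ)\sigma]=0$.

If no vertex is flagged while generating $X^\circ$, induction on depth gives $X=X^\circ$. Each share is still uniform and independent of the keys, so this fails with probability at most $2^{\ell+1}\delta$. The claim follows.

*Step 3.* In the real experiment, Lemma 5 gives $f^*(X)=\sigma$ unless a leaf is flagged. Therefore

$$\mathbf E[\hat f(X)f^*(X)]\le A_\ell+2\cdot2^\ell\delta\le6\cdot2^\ell\delta+2\ell\alpha.\qquad∎$$

**Completing the proof of Theorem 1.** Take $\kappa$ copies of the construction, with independent keys, on disjoint blocks of coordinates. They fit because $\kappa d^{3/8}\le d$. A domain chooses a uniform copy and a vector $b$. Its examples come from that copy, with all other coordinates set to zero.

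The copies have disjoint supports because each has a constant coordinate. The density ratio is thus at most $\kappa$. Concatenating the weight vectors from Lemma 5 gives one halfspace $f^*$. By Lemma 6, the domain distribution lies in $\mathfrak P(d,h,\kappa)$.

Set

$$E_0=\frac{\ell}{2\log(2/(1-h))},$$

and choose $c$ so that $E\le c\kappa\Lambda(d)$ implies $E\le\kappa E_0/2$. Condition on the copy containing the test input. The number of training domains using that copy is binomial with mean at most $E_0/2$. By Chernoff's bound, it exceeds $E_0$ with probability at most $e^{-E_0/6}$.

If it is at most $E_0$, then each leaf independently has entry zero in all those domains with probability at least

$$\left(\frac{1-h}{2}\right)^{E_0}=2^{-\ell/2}.$$

Such a leaf therefore exists except with probability $\exp(-2^{\ell/2})$. When it does, hard-wire the examples from the other copies and apply Lemma 7. Altogether,

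$$\mathbf E[\hat f(X)f^*(X)]\le6\cdot2^{-\ell}+\frac{4\ell}{\log^2d}+e^{-E_0/6}+\exp(-2^{\ell/2})=o(1).$$

Some choice of keys satisfies the same bound, and (1) gives the result.

Now let $\kappa=1$. The probability of a flagged leaf is at most $2^{-\ell}$ on average over the keys. By Markov's inequality, it exceeds $2^{-\ell/2}$ for at most a $2^{-\ell/2}$ fraction of keys. Discarding these keys changes the average above by $o(1)$. For every remaining choice, Lemma 6 gives $\mathrm{TV}(P_e,P)\le2^{-\ell/2}$ for all domains. ∎

## B Proofs of Supporting Lemmas and Theorems

### B.1 Proof of Lemma 4 under Assumption 1

For a large constant $C''\ge1$, set

$$\lambda=\lceil(C''\log d)^{1/\beta}\rceil,\qquad B=\lceil\log\max(q,\lambda)\rceil,\qquad w=\lceil\lambda^\beta/B^4\rceil.$$

Thus $B=\Theta(\log\log d)$. Encrypt by

$$\mathrm{Enc}_k(s)=\big(a,\ \langle a,k\rangle+\xi+\lfloor q/2\rfloor\mathbf 1\{s=-1\}\bmod q\big),$$

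written with $N=(\lambda+1)B$ bits. Since $|\xi|\le q/8$, the last coordinate and $\langle a,k\rangle$ together determine $s$.

**Security.** Both sequences in Definition 3 arise by shifting the last coordinates of LWE samples. They have the same distribution when those samples are replaced by uniform ones. For large $C''$, circuits of size $d^{C'}$ therefore have advantage at most $2\lambda^{-2}\le2/\log^2d$.

**Polynomials.** Write $a_i=\sum_j2^ja_{ij}$ and $k_i=\sum_l2^lk_{il}$ in binary, and put $t_{jl}=\sum_ia_{ij}k_{il}$. For a fixed key, these $B^2$ counts are linear in the ciphertext bits. They determine $\langle a,k\rangle=\sum_{j,l}2^{j+l}t_{jl}$.

Let $I_{jl}$ be the set of integers within $w$ of $\mathbf E_a t_{jl}$, and define

$$z_k=\sum_{j,l}\prod_{i\in I_{jl}}(t_{jl}-i)^2.$$

This vanishes exactly when every count lies in its interval. Obtain $g_k$ by interpolating the decrypted sign on the grid $\prod_{j,l}I_{jl}\times\{0,1\}^B$, whose last factor is the last ciphertext coordinate. Use arbitrary values for invalid ciphertexts.

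Both polynomials have degree at most $r=4wB^2+B$. The logarithm of the number of monomials is at most

$$r\log(N+1)=O(\lambda^\beta/B)=o(\log d).$$

Given the key, each count is a sum of $\lambda$ independent bits. Hoeffding's inequality gives

$$\Pr[z_k\ne0]\le2B^2e^{-2w^2/\lambda}.$$

Take $\ell=\lfloor\lambda^{2\beta-1}/B^8\rfloor$. Then $\ell\le w^2/\lambda$ and $\ell/\log B\to\infty$. Since $e^2>4$, the last probability is at most $4^{-\ell}$ for large $d$. Finally, $\ell=\Omega(\Lambda(d))$ and $\ell=o(\log d)$. ∎

### B.2 Proof of Lemma 4 under Assumption 2

Set $\lambda=\lceil C''\log d\rceil$ for a large constant $C''\ge1$, and encrypt by

$$\mathrm{Enc}_K(s)=\big(a,\ t_K(a)+\mathbf 1\{s=-1\}\bmod3\big).$$

This uses $\lambda+2$ bits. Security follows as in B.1.

Choose a constant $\gamma>0$ so small that, for large $d$, there are at most $d^{1/8}$ monomials of degree at most $5\gamma\lambda$ in these bits. Then choose a constant $\theta>0$ so small that, for large $d$,

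$$\sum_{i\le2\theta\lambda+1}\binom mi\le e^{\gamma^2\lambda}.$$

Both choices are possible by the entropy bound on binomial sums, since $m=\Theta(\lambda)$.

**First interpolation.** Let $I$ be the set of integers within $\theta\lambda$ of $m/2$, and put $Z(t)=\prod_{i\in I}(t-i)$. Let $G$ interpolate the decrypted sign as a function of $t\in I$ and the last two ciphertext bits. Both have degree at most $2\theta\lambda+1$ in $t$.

Write $\psi_v(a)=(-1)^{\langle v,a\rangle}$. Then $t_K(a)=\sum_i(1-\psi_{K_i}(a))/2$, where $K_i$ is the $i$-th row of $K$. Substituting this into $Z$ and $G$ expresses each as a linear combination of the $\psi_v$ with $v\in\mathcal V$. Here $\mathcal V$ consists of the mod-2 sums of at most $2\theta\lambda+1$ rows, so $|\mathcal V|\le e^{\gamma^2\lambda}$. The coefficients for $G$ depend on the last two bits.

**Second interpolation.** For $v\in\mathcal V$, let $I_v$ be the set of integers within $\gamma\lambda$ of half the Hamming weight of $v$. Interpolate $\psi_v$ on $I_v$ by a polynomial of degree at most $2\gamma\lambda$ in the integer $\langle v,a\rangle$. Replace each $\psi_v$ by its interpolant to obtain $\widetilde Z$ and $\widetilde G$. Define

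$$g_K=\widetilde G,\qquad z_K=\widetilde Z^2+\sum_{v\in\mathcal V}\prod_{i\in I_v}(\langle v,a\rangle-i)^2.$$

Their degrees are at most $4\gamma\lambda+2\le5\gamma\lambda$. We have $z_K=0$ exactly when $\langle v,a\rangle\in I_v$ for every $v\in\mathcal V$ and $t_K(a)\in I$. In that case, $g_K$ decrypts correctly.

For each $a\ne0$ and uniform $K$, the vector $Ka\bmod2$ is uniform. Hoeffding's inequality and a union bound give

$$\Pr_{K,a}[z_K\ne0]\le2e^{\gamma^2\lambda}e^{-2\gamma^2\lambda}+2e^{-2\theta^2\lambda^2/m}+2^{-\lambda}=d^{-\Omega(1)}.$$

We may therefore take $\ell$ to be a sufficiently small constant multiple of $\log d$, rounded down. ∎

### B.3 Proof of Theorem 2

On the support of $P$, define

$$\rho_e(x)=\frac{P_e(X=x)}{P(X=x)},\qquad \nu_e(x)=\frac{P_e(x,+1)-P_e(x,-1)}{P(X=x)}.$$

Then $|\nu_e|\le\rho_e\le\kappa$, $\mathbf E\rho_e=1$ and $\mathbf E\nu_e=hf^*$. Both variables have second moment at most $\kappa$. Let $\bar\rho$ and $\bar\nu$ be their averages over the training domains. By Cauchy–Schwarz,

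$$\mathbf E\,\mathrm{TV}(\bar P,P)\le\frac12\,\mathbf E\big[|\bar\rho(X)-1|+|\bar\nu(X)-hf^*(X)|\big]\le\sqrt{\kappa/E},\tag{3}$$

where $X$ is an independent input from $P$.

**(a)** By the standard VC bound, ERM has expected excess error $O(\sqrt{d/n})$ under $\bar P$, relative to the best halfspace. Passing to $P$ costs at most $2\,\mathrm{TV}(\bar P,P)$. Now apply (3).

**(b)** We use the following theorem of Diakonikolas et al. (2019), with its success probability amplified by repetition and validation. Suppose inputs have any distribution on $\{0,1\}^d$, and each input's label differs from a fixed halfspace with probability at most a known $\eta<1/2$. Then an algorithm using $\mathrm{poly}(d,1/\Delta)$ time and examples outputs an efficiently evaluable classifier with expected error at most $\eta+\Delta$.

If $h\le\epsilon$, every classifier has excess error at most $\epsilon$ by (1). Otherwise put $\Delta=\epsilon/4$ and $\eta=(1-h)/2+\Delta<1/2$. Run that algorithm on $\bar P$, and let $n=\mathrm{poly}(d,1/\epsilon)$ be its sample size.

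Call $x$ *bad* if $|\bar\rho(x)-1|>\Delta$ or $|\bar\nu(x)-hf^*(x)|>\Delta$. By Bernstein's inequality, each $x$ is bad with probability at most

$$\tau=4\exp\left(-\frac{E\Delta^2}{4\kappa}\right).$$

Let $\omega$ be the mass of bad inputs under $\bar P$. Since $\mathbf E\bar\rho(x)^2\le1+\kappa/E\le2$, Cauchy–Schwarz gives $\mathbf E\omega\le\sqrt{2\tau}$. At every other input,

$$f^*(x)\,\mathbf E_{\bar P}[Y\mid X=x]\ge\frac{h-\Delta}{1+\Delta}\ge h-2\Delta=1-2\eta.$$

Obtain $P'$ from $\bar P$ by relabeling bad inputs with $f^*$. Then $P'$ satisfies the hypothesis of the cited theorem, and $\mathrm{TV}(P',\bar P)\le\omega$. Training on $\bar P$ instead of $P'$ changes the expected error by at most $n\omega$. Testing on $P$ instead of $P'$ changes it by at most $\omega+\mathrm{TV}(\bar P,P)$. Hence

$$\mathbf E L(\hat f)-\frac{1-h}{2}\le2\Delta+(n+1)\sqrt{2\tau}+\sqrt{\kappa/E}.$$

The right side is at most $\epsilon$ when $E\ge C_1\kappa\epsilon^{-2}\log(d/\epsilon)$ and $C_1$ is large enough. ∎
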